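# Minimax exponents for a positive extreme value index in regression with mismeasured random covariates

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Deconvolution; errors in variables; minimax rate; second order condition; tail index.

**MSC 2010:** Primary 62G32; secondary 62G08, 62C20.

**Abstract.** We study the estimation of a positive conditional tail index $\gamma(x_0)$ when a bounded $p$-dimensional covariate is observed with an additive error of known symmetric distribution. The index has Hölder smoothness $s$, and a second order condition with parameter $\rho<0$ holds near $x_0$. For two classes of errors we determine the exponent of the local minimax rate around infinitely differentiable index functions. It depends on values of $\gamma$ far from $x_0$. For Laplace type errors it involves the largest tail index in the population. For errors with a smooth positive density on a smooth, positively curved convex body, it is given by a max–min formula over chains of translates of that body. This second result requires $s\le(2p+1)|\rho|$, and that the second order condition be imposed only within the reach of the error. One estimator, which uses the constants of the model but no knowledge of $\gamma$, attains the exponents.

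**Résumé.** Nous étudions l'estimation d'un indice de queue conditionnel positif lorsque la covariable est entachée d'une erreur symétrique de loi connue. Sous des conditions de régularité et du second ordre, nous déterminons l'exposant minimax local pour des erreurs de type Laplace et, sous deux restrictions supplémentaires, pour une classe d'erreurs à support convexe. Cet exposant dépend des valeurs de l'indice loin du point d'intérêt.

## 1 INTRODUCTION

The conditional extreme value index $\gamma(x)$ measures the tail heaviness of a response $Y$ given a covariate value $X=x\in\mathbb R^p$. It is usually estimated from the large responses whose covariates lie near the point of interest $x_0$. The local moment estimator of Goegebeur, Guillou, & Osmann (2014) is of this kind, and those authors use it to map the tail index of seismic moments. Their covariate, the location of an earthquake, is itself an estimate. In other applications locations are displaced on purpose, uniformly in a disk or by Laplace noise, to protect privacy (Armstrong, Rushton, & Zimmerman, 1999; Andrés et al., 2013). We therefore suppose that $Y$ is recorded with $W=X+Z$, where the error $Z$ is independent of $(X,Y)$.

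For tails, even a small error changes the problem. In the heavy-tailed model considered below,
$$P(Y>y\mid W=x_0)=y^{-1/\gamma^*+o(1)},\qquad y\to\infty,$$
where $\gamma^*$ is the largest index within reach of the error. For Laplace errors of any scale, $\gamma^*$ is the global maximum of $\gamma$. A local estimator applied to $(W,Y)$ thus aims at the wrong quantity.

We determine how well $\gamma(x_0)>0$ can nevertheless be estimated when the error law is known. Let $s$ be the smoothness in the covariate, $\rho<0$ the second order parameter, and $\nu$ the order of decay of the characteristic function of $Z$. Under the assumptions of Section 2, the local minimax rate is $n^{-\kappa+o(1)}$, with
$$\frac1\kappa=2+\frac{p+2\nu}{s}+H. \tag{1}$$
Combining the rates of Hall & Welsh (1984) and Fan & Truong (1993) would suggest $H=1/|\rho|$. This is false in general.

- For Laplace type errors, $H=(2-\gamma(x_0)/\max\gamma)/|\rho|$ (Theorem 1).
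- For errors supported on a smooth, positively curved convex body, $H$ is the value of a geometric game (Theorem 2). Nature chooses a line through $x_0$. The statistician follows it in either direction to a point with a lighter tail, and pays for the heaviest tail passed on the way. Here we need $s\le(2p+1)|\rho|$, and the second order condition is imposed only within the reach of the error.

In particular, two distant heavy-tailed regions on opposite sides of $x_0$ can cost a power of $n$, even when the error is too small to carry any of their observations near $x_0$.

For exactly observed random covariates, see also Daouia et al. (2011), Daouia, Gardes, & Girard (2013) and Stupfler (2013). Errors in the *response* have been studied in endpoint estimation (Goldenshluger & Tsybakov, 2004; Leng et al., 2019). Sasaki, Tao, & Wang (2024) touch on covariate errors in a parametric tail index regression. We are not aware of earlier minimax results for a nonparametric tail index with covariate errors.

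Several of our tools are classical. Deconvolution kernels are used as in Fan (1991). One-sided inversion series for uniform and related errors appear in Groeneboom & Jongbloed (2003), van Es (2011), Delaigle & Meister (2011) and Belomestny & Goldenshluger (2021). Inversion of means over spheres of fixed radius, and the cancellation of singularities at antipodal points, go back to John (1955) and Quinto (1993). The role of the least favorable line is analogous to the geometric control condition of Bardos, Lebeau, & Rauch (1992). What is new is the interaction of this geometry with exceedance probabilities of different polynomial orders, and the resulting matching bounds.

Section 2 introduces the estimator and states the results. Section 3 evaluates the exponents in examples. All proofs are in Section 4.

## 2 THE ESTIMATOR AND ASYMPTOTIC PROPERTIES

Let $(W_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(W,Y)$. Denote by $f$ the known density of $Z$, by $g$ the density of $X$, and by $\overline F(\cdot;x)$ the conditional survival function of $Y$. Put
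$$S(t,x):=g(x)\overline F(e^t;x),\qquad \alpha:=1/\gamma,\qquad L:=\ln n.$$
We work with the weighted exceedance frequencies
$$T_n(\psi,x,t):=\frac1n\sum_{i=1}^n\psi(W_i-x)\mathbf 1\{Y_i>e^t\}.$$
For even $f$,
$$\mathbb E\,T_n(\psi,x,t)=\int (f*\psi)(z-x)S(t,z)\,dz. \tag{2}$$

Fix $s>0$, $\rho<0$, $M>1$ and a closed ball $V$ centered at $x_0$. Write $r:=|\rho|$. Let $\|\cdot\|_{C^s}$ be the usual Hölder norm, based on derivatives up to order $\lceil s\rceil-1$.

**Assumption $(\mathcal G)$** *The support $\mathcal X$ of $X$ is compact and convex, and $V\subset\mathcal X\subset\{x:|x-x_0|\le M\}$.*

**Assumption $(\mathcal F)$** *The function $\alpha$ extends to $\mathbb R^p$ with $\alpha\ge1/M$ and $\|\alpha\|_{C^s}\le M$. For $x\in\mathcal X$, $\overline F(\cdot;x)$ is regularly varying with index $-\alpha(x)$, and $M^{-1}\le S(t,x)e^{t\alpha(x)}\le M$ for $t\ge0$.*

The second order condition is of Hall type and is local.

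**Assumption $(\mathcal R)$** *There is a function $\ell$ with $\|\ell\|_{C^s(V)}\le M$ such that*
$$|S(t,x)e^{t\alpha(x)-\ell(x)}-1|\le Me^{-rt\alpha(x)},\qquad x\in V,\ t\ge0.$$

Let $\mathcal P$ be the class of laws of $(X,Y)$ satisfying these three assumptions. We write $\widehat\varphi(\xi)=\int e^{-\mathrm i\xi\cdot x}\varphi(x)dx$, and $D[\varphi]$ for the function with Fourier transform $D\widehat\varphi$. The error satisfies one of the following conditions.

**Assumption $(\mathcal E_1)$** *The density $f$ is even, positive and continuous. Outside a bounded set it is $C^\infty$, and each derivative is bounded in modulus by a multiple of $f$. For some $\nu>0$, $|\widehat f(\xi)|\asymp(1+|\xi|)^{-\nu}$.*

**Assumption $(\mathcal E_2)$** *We have $f=f_0\mathbf 1_\Omega$, where $f_0$ is even, positive and $C^\infty$, and $\Omega=-\Omega$ is a convex body with $C^\infty$ boundary of positive Gaussian curvature (an interval if $p=1$). In this case $\nu:=(p+1)/2$.*

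The first condition covers $f(w)\propto e^{-|w|/\sigma}$, with $\nu=p+1$. The second covers uniform and truncated normal errors on ellipsoids.

Under $(\mathcal E_2)$, convolution with $f$ acts at high frequencies like a smoothed difference operator. For a unit vector $v$ and $0<\theta\le1/2$, let
$$\Gamma(v,\theta):=\{\xi\ne0:\min\nolimits_\pm|\xi/|\xi|\pm v|<\theta\}.$$

**Lemma 1** *Assume $(\mathcal E_2)$. There are constants $\Lambda_*,c_\Omega$ with the following property. Let $u\in\partial\Omega$ have outer unit normal $v$. On $\Gamma(v,1/2)\cap\{|\xi|\ge\Lambda_*\}$ there is a factorization*
$$\widehat f=D_v(1-\Theta_v),\qquad |\Theta_v|=1,\qquad |D_v(\xi)|\asymp|\xi|^{-\nu}. \tag{3}$$
*Let $\mu$ be real, even and $C^\infty$, with compact support in $\Gamma(v,\theta)$. Let $k\in\mathbb Z$ and $\iota\in\{-1,0,1\}$ satisfy $k':=2k-\iota\ne0$, and define $U$ by $\widehat U=\mu(\cdot/\Lambda)(\Lambda^\nu D_v)^\iota\Theta_v^k$. Then $U$ is real and, as $\Lambda\to\infty$,*
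$$\|U\|_1=O(\Lambda^{(p-1)/2}),\qquad\|U\|_2=O(\Lambda^{p/2}),\qquad\|U\|_\infty=O(\Lambda^{(p+1)/2}).$$
*Moreover, for every $N$, $|U(x)|\le C_N\Lambda^{-N}(1+|x|)^{-N}$ whenever $|x-k'u|\ge c_\Omega|k'|\theta$.*

Fix a real radial $C^\infty$ function $\chi$ equal to one on $\{|\xi|\le1\}$ and to zero on $\{|\xi|\ge2\}$. Define the kernel $K_\Lambda$, of bandwidth $1/\Lambda$, by $\widehat K_\Lambda=\chi(\cdot/\Lambda)$.

**Lemma 2** *For $\Lambda\ge1$ there is a bounded real function $\psi_\Lambda$ with $f*\psi_\Lambda=K_\Lambda$ on $\{|z|\le2M\}$. Under $(\mathcal E_1)$, $\|\psi_\Lambda\|_2^2=O(\Lambda^{p+2\nu})$ and $\|\psi_\Lambda\|_\infty=O(\Lambda^{p+\nu})$. Under $(\mathcal E_2)$, $\|\psi_\Lambda\|_\infty=O(\Lambda^C)$ for some $C$.*

Under $(\mathcal E_2)$ we also use directional weights. For each integer $l\ge2$, fix a smooth partition of unity of $\mathbb R^p\setminus\{0\}$ into $O(l^{p-1})$ nonzero even functions $\sigma$, homogeneous of degree zero, each supported in a cone $\Gamma(v_\sigma,1/l)$. Put $K_{\Lambda,\sigma}:=\sigma[K_{2\Lambda}-K_\Lambda]$. For $\Lambda\ge\Lambda_*$, $v=\pm v_\sigma$ and $j\ge1$, let
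$$\psi_{\Lambda,\sigma,v,j}:=\big(D_v^{-1}(1+\Theta_v+\dots+\Theta_v^{j-1})\big)[K_{\Lambda,\sigma}].$$
By (3),
$$f*\psi_{\Lambda,\sigma,v,j}=K_{\Lambda,\sigma}-\Theta_v^j[K_{\Lambda,\sigma}]. \tag{4}$$
This weight is concentrated near $u,3u,\dots,(2j-1)u$, and the unwanted last term in (4) is concentrated near $2ju$.

Let $\mathcal D_n$ consist of the triples $(\psi,x,t)$ such that

- $\psi$ is one of the above weights, with $\Lambda\in\{1,2,4,\dots\}$ and $\Lambda,l,j\le n$;
- $x\in x_0+n^{-1/(s\wedge1)}\mathbb Z^p$ and $|x-x_0|\le M$;
- $t\in\{0,1,\dots,n\}$.

Its size is polynomial in $n$. Let $\mathcal C_n$ be the set of $Q\in\mathcal P$ for which, on all of $\mathcal D_n$,
$$|T_n(\psi,x,t)-\mathbb E_QT_n(\psi,x,t)|<L^2\left(\sqrt{T_n(\psi^2,x,t)/n}+\|\psi\|_\infty/n\right).$$
Our estimator is of minimum distance type:
$$\widehat\gamma_n(x_0):=\inf\{\gamma_Q(x_0):Q\in\mathcal C_n\},$$
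with value one if $\mathcal C_n$ is empty. It is measurable, since each $Q$ imposes an open condition on finitely many statistics.

**Lemma 3** *Assume $(\mathcal E_1)$ or $(\mathcal E_2)$. With probability tending to one, uniformly in $P\in\mathcal P$, we have $P\in\mathcal C_n$, and every $Q\in\mathcal C_n$ satisfies*
$$|(\mathbb E_P-\mathbb E_Q)T_n(\psi,x,t)|\le L^3\left(\sqrt{\mathbb E_PT_n(\psi^2,x,t)/n}+\|\psi\|_\infty/n\right)\quad\text{on }\mathcal D_n. \tag{5}$$
*Uniformly over pairs $P,Q\in\mathcal P$ satisfying (5), the Hausdorff distance $d_H(\mathcal X_P,\mathcal X_Q)$ and $\sup_{\mathcal X_Q}|\alpha_P-\alpha_Q|$ tend to zero.*

Since the rate depends on the whole index function, we describe it locally. A *profile* is a pair $(\mathcal X_0,\alpha_0)$ satisfying the constraints on $\mathcal X$ and $\alpha$ in $(\mathcal G)$ and $(\mathcal F)$. Its neighborhoods are
$$\mathcal P_\vartheta:=\{P\in\mathcal P:\ d_H(\mathcal X_P,\mathcal X_0)\le\vartheta,\ \sup\nolimits_{\mathcal X_P}|\alpha_P-\alpha_0|\le\vartheta\}.$$
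The profile is *regular* if $\alpha_0$ is $C^\infty$ and
$$\inf\alpha_0>1/M,\quad\|\alpha_0\|_{C^s}<M,\quad\max_{\mathcal X_0}|x-x_0|<M,\quad 1/M<\mathrm{vol}(\mathcal X_0)<M.$$
These inequalities can always be arranged by increasing $M$. Put
$$q(x):=\alpha_0(x)/\alpha_0(x_0)\ \text{ for }x\in\mathcal X_0,\qquad q(x):=\infty\ \text{ otherwise}.$$
A threshold exceeded with probability $\lambda$ at $x_0$ is exceeded with probability of order $\lambda^{q(x)}$ at $x$.

**Theorem 1** *Assume $(\mathcal E_1)$. Fix a profile, and define $\kappa$ by (1) with*
$$H=(2-\min q)/|\rho|.$$
*(a) For every $\eta>0$ there is $\vartheta>0$ such that*
$$\sup_{P\in\mathcal P_\vartheta}P\left(|\widehat\gamma_n(x_0)-\gamma_P(x_0)|>n^{-\kappa+\eta}\right)\to0.$$
*(b) If the profile is regular, then for all $\eta,\vartheta>0$ and all estimators $\widetilde\gamma_n$,*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_\vartheta}P\left(|\widetilde\gamma_n-\gamma_P(x_0)|>n^{-\kappa-\eta}\right)\ge\tfrac12 .$$

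For bounded errors, take $u\in\partial\Omega$ and $j\ge1$. The chain
$$\mathcal T(u,j):=\bigcup_{k=1}^j\big(x_0+(2k-1)u+\Omega\big)$$
consists of touching translates of $\Omega$ and joins $x_0$ to $x_0+2ju$. Set
$$b:=1+\frac{p-1}{2s},\qquad m(u,j):=\min_{\mathcal T(u,j)}q,\qquad\tau(u,j):=\max\left\{\frac1{|\rho|},\frac{b}{(q(x_0+2ju)-1)_+}\right\},$$
with $b/0=\infty$ and $b/\infty=0$. Finally, let
$$H(u):=\min_{j\ge1}\,(2-m(u,j))\,\tau(u,j).$$

**Theorem 2** *Assume $(\mathcal E_2)$, $V\subset x_0+\Omega$ and $s\le(2p+1)|\rho|$. Then statements (a) and (b) of Theorem 1 hold with*
$$\frac1\kappa=2+\frac{2p+1}{s}+H,\qquad H=\sup_{u\in\partial\Omega}\min\{H(u),H(-u)\}. \tag{6}$$

The formula can be read as follows. To reach accuracy $\delta$, one uses a threshold with local exceedance probability $\lambda=\delta^\tau$. The first entry of $\tau(u,j)$ controls the second order bias, and the second suppresses the unwanted term in (4). The exceedances along the chain have probability $\lambda^m$, which puts a factor $\lambda^{m-2}$ in the relative variance.

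The restriction on $s$ is used only in (a), and the one on $V$ only in (b). The theorems identify exponents, not logarithmic factors, and they do not cover normal errors. They apply to negative indices with a known common endpoint $y^*$ if $y^*/(y^*-Y)$ satisfies the assumptions. We make no claim for other nonpositive indices, or about the computational cost of the estimator.

## 3 EXAMPLES

We write $\gamma=1/\alpha_0$. Under $(\mathcal E_2)$ a chain may always be continued until it leaves $\mathcal X_0$, so
$$1/r\le H\le(2-\min q)/r.$$
Under $(\mathcal E_1)$, $H$ always equals the upper value. The following cases describe (6).

- *One covariate, unimodal index.* On one side of $x_0$ we have $q\ge1$. Leaving the support on that side gives $H=1/r$. The heavier tails on the other side cost nothing.

- *Several covariates.* If $p\ge2$ and $\nabla\gamma(x_0)\ne0$, then $H>1/r$. Indeed, take $u$ with normal orthogonal to the gradient. Both sets $x_0\pm u+\Omega$ then contain points with $q<1$. If $1/\gamma$ is affine on $\mathcal X_0$, $\Omega$ is a ball of radius $a$, and $x_0+2\Omega\subset\mathcal X_0$, these directions are the worst ones and
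$$H=\frac1r\left(1+\frac{a|\nabla\gamma(x_0)|}{\gamma(x_0)}\right).$$

- *Distant hot spots.* Let $\gamma=\gamma(x_0)$ except on finitely many closed balls not containing $x_0$, in each of which it rises to a peak $\gamma_1$. If $x_0$ lies on the segment between two peaks, then $H=(2-\gamma(x_0)/\gamma_1)/r$, however small $\Omega$ is. If no line through $x_0$ meets the balls on both sides of $x_0$, then $H=1/r$ for small $\Omega$.

- *Screening.* A chain ending at a point where $\gamma\le\gamma(x_0)/(1+br)$ has $\tau=1/r$, as if it had left the support. The tails farther along that ray do not affect $H(u)$.

## 4 PROOFS

We take $x_0=0$ and put $\alpha_*:=\alpha_0(0)$. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. The proofs of the theorems use a small number $\varepsilon>0$. In factors $n^{C\varepsilon}$, the constant $C$ may change from line to line but does not depend on $\varepsilon$. Constants implied by $\lesssim$ and $O$ may depend on all fixed quantities, including $\varepsilon$.

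### 4.1 Proof of Lemma 1

Let $\Phi(\xi)=\max_{z\in\Omega}\xi\cdot z$. This function is even and smooth away from zero, $\nabla\Phi(v)=u$, and its Hessian is positive definite on $\xi^\perp$. The classical stationary phase expansion for convex bodies (Herz, 1962; Hörmander, 1983, Section 7.7) gives, for $|\xi|\ge\Lambda_*$,
$$\widehat f=Ae^{\mathrm i\Phi}+\overline Ae^{-\mathrm i\Phi}, \tag{7}$$
where $A$ is even, $|A|\asymp|\xi|^{-\nu}$, and derivatives of $A$ of order $N$ are $O(|\xi|^{-\nu-N})$. The weight $f_0$ does not alter the derivation. Only the two boundary points with normals parallel to $\xi$ contribute, up to rapidly decreasing terms. Integration across the boundary gives order $-1$, and stationary phase along it gives order $-(p-1)/2$, with nonzero leading coefficient. The two contributions are conjugate because $f$ is even.

Put $(A_v,\Phi_v)=(A,\Phi)$ where $\xi\cdot v>0$, and $(A_v,\Phi_v)=(\overline A,-\Phi)$ where $\xi\cdot v<0$. Then (3) holds with
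$$D_v=A_ve^{\mathrm i\Phi_v},\qquad\Theta_v=-(\overline{A_v}/A_v)e^{-2\mathrm i\Phi_v}.$$
Both multipliers are conjugated by $\xi\mapsto-\xi$, so $U$ is real. Plancherel's identity gives the $L^2$ bound. After rescaling,
$$U(x)=\Lambda^p\int e^{\mathrm i\Lambda(\xi\cdot x-k'\Phi_v(\xi))}\mu_\Lambda(\xi)\,d\xi,$$
where the $\mu_\Lambda$ are bounded in $C^\infty$ and supported in the support of $\mu$. Choose $c_\Omega$ so that $|\nabla\Phi_v-u|\le c_\Omega\theta/2$ on $\Gamma(v,\theta)$. If $|x-k'u|\ge c_\Omega|k'|\theta$, the gradient of the phase has length at least $|x-k'u|/2$. Repeated integration by parts proves the last assertion.

It remains to treat bounded $x$, and by symmetry the half cone $\xi\cdot v>0$. Write $\xi=\varrho(v+\xi')$ with $\xi'\perp v$. The phase is
$$\Lambda\varrho\{(v+\xi')\cdot x-k'\Phi(v+\xi')\},$$
and its Hessian in $\xi'$ is definite. If there is no critical point near the support, the integral decreases rapidly. Otherwise the critical value of the braces has the form $v\cdot x+G(x')$, where $x'$ is the projection of $x$ on $v^\perp$. Stationary phase in $\xi'$, followed by integration by parts in $\varrho$, bounds the contribution by a multiple of
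$$\Lambda^{(p+1)/2}\big(1+\Lambda|v\cdot x+G(x')|\big)^{-2}.$$
This gives the supremum bound. Integrating first in the direction $v$ gives the $L^1$ bound. ∎

### 4.2 Proof of Lemma 2

Under $(\mathcal E_1)$, take $\widehat\psi_\Lambda=\chi(\cdot/\Lambda)/\widehat f$.

Under $(\mathcal E_2)$ we use the theorem of Ehrenpreis (1960); see Hörmander (1983, Chapter 16). It states that a compactly supported $f$ admits a distribution $E$ with $f*E$ equal to the Dirac mass at zero, provided that for some $C$ and all $\xi\in\mathbb R^p$,
$$\sup_{|\zeta-\xi|\le C\ln(2+|\xi|)}|\widehat f(\zeta)|\ge(C+|\xi|)^{-C}.$$
By (7), $\widehat f=2|A|\cos(\Phi+\arg A)$. Far out along each ray, the argument of the cosine increases at a rate bounded away from zero. Hence the condition holds, and we may take $E$ real.

Let $\psi_\Lambda$ equal $E*(\chi(\cdot/2M)K_\Lambda)$ on $\{|z|\le2M\}+\Omega$, and zero elsewhere. Then $f*\psi_\Lambda=K_\Lambda$ on $\{|z|\le2M\}$. Since $E$ has finite order on compact sets, $\|\psi_\Lambda\|_\infty=O(\Lambda^C)$. ∎

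### 4.3 Proof of Lemma 3

For a triple in $\mathcal D_n$, put $B=\|\psi\|_\infty$, $\widehat\varsigma^2=T_n(\psi^2,x,t)$ and $\varsigma^2=\mathbb E_P\widehat\varsigma^2$. Apply Bernstein's inequality to the summands and to their squares. Outside an event of probability at most $4\exp(-L^{3/2})$,
$$|T_n-\mathbb E_PT_n|\lesssim L^{3/4}\varsigma/\sqrt n+L^{3/2}B/n,\qquad|\widehat\varsigma-\varsigma|\lesssim L^{3/4}B/\sqrt n,$$
with absolute constants. A union bound and the triangle inequality prove the first assertion.

Now let $P_n,Q_n$ satisfy (5). By the theorems of Blaschke and Arzelà–Ascoli, every subsequence has a further subsequence along which their profiles converge, to $(\mathcal X',\alpha')$ and $(\mathcal X'',\alpha'')$ say. We may also assume that, for every integer $t\ge0$, $S_{P_n}(t,\cdot)$ and $S_{Q_n}(t,\cdot)$ converge weakly in $L^2$, to $S'_t$ and $S''_t$.

For fixed dyadic $\Lambda$, (2), (5) and Lemma 2 give $K_\Lambda*S'_t=K_\Lambda*S''_t$ on $\{|x|\le M\}$. Letting $\Lambda\to\infty$ yields $S'_t=S''_t$. The bounds in $(\mathcal F)$ pass to the limit, so almost everywhere
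$$M^{-2}e^{-t\alpha'}\mathbf 1_{\mathcal X'}\le e^{-t\alpha''}\mathbf 1_{\mathcal X''}\le M^2e^{-t\alpha'}\mathbf 1_{\mathcal X'}.$$
Thus $\mathcal X'=\mathcal X''$. Letting $t\to\infty$ shows that $\alpha'=\alpha''$ on this set. ∎

### 4.4 Proof of Theorems 1 and 2, part (a)

Put $\delta=n^{-\kappa}$ and $h=\delta^{1/s}$. By Lemma 3, it suffices to show that for each small $\varepsilon$ there is $\vartheta>0$ such that
$$|\alpha_P(0)-\alpha_Q(0)|\lesssim\delta n^{C\varepsilon} \tag{8}$$
for all $P,Q\in\mathcal P_{2\vartheta}$ satisfying (5).

*Step 1: choice of chains.* Assume first $(\mathcal E_2)$. The minimum defining $H(u)$ is attained no later than the first $j$ with $2ju\notin\mathcal X_0$, hence at some $j\le J$, with $J$ fixed. The function $q$ is lower semicontinuous and $\partial\Omega$ is compact. There is therefore $\varrho_0>0$ with the following property. For every $u\in\partial\Omega$, after replacing $u$ by $-u$ if necessary, there are $j\le J$, $m\in(0,1]$ and $\tau\ge1/r$ such that $(2-m)\tau\le H$ and
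$$\begin{aligned}q&\ge m-\varepsilon&&\text{within distance }3\varrho_0\text{ of }\mathcal T(u,j),\\ \tau(q-1)&\ge b-\varepsilon&&\text{within distance }3\varrho_0\text{ of }2ju.\end{aligned} \tag{9}$$
Fix a partition $\{\sigma\}$ with $2Jc_\Omega/l<\varrho_0$. Under $(\mathcal E_1)$, simply put $\varrho_0=1$.

In both cases choose $\vartheta$ so small that every law in $\mathcal P_{2\vartheta}$ satisfies $|\alpha(0)-\alpha_*|\le\varepsilon$ and
$$S(t,z)\le Me^{\varepsilon t}\sup_{|z'-z|\le\varrho_0}e^{-t\alpha_*q(z')},\qquad t>0. \tag{10}$$

Take a dyadic $\Lambda_1\asymp1/h$. Under $(\mathcal E_1)$ put $\Lambda_0=\Lambda_1$. Under $(\mathcal E_2)$ take a dyadic $\Lambda_0\asymp n^\varepsilon$. Summing over dyadic $\Lambda$,
$$K_{\Lambda_1}=K_{\Lambda_0}+\sum_{\Lambda_0\le\Lambda<\Lambda_1}\sum_\sigma K_{\Lambda,\sigma}. \tag{11}$$
The right side has $O(L)$ terms, all of them even functions.

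*Step 2: a bound for each term.* We claim that each kernel $K$ on the right of (11) has an associated $\tau\in[1/r,H]$ with the following property. Put $\lambda=\delta^\tau$ and $t_K=\lceil\ln(1/\lambda)/\alpha_*\rceil$. Then
$$\big|K*(S_P-S_Q)(t,\cdot)(x)\big|\lesssim\delta\lambda n^{C\varepsilon} \tag{12}$$
for $t\in\{t_K,t_K+1\}$ and all grid points with $|x|\le\varrho_0$.

Suppose that a weight $\psi$ satisfies
$$\mathbb E_PT_n(\psi^2,x,t)=\int\psi^2(w-x)\,(f*S_P(t,\cdot))(w)\,dw\lesssim h^{-p-2\nu}\lambda^mn^{C\varepsilon},\qquad\|\psi\|_\infty\lesssim h^{-p-\nu}, \tag{13}$$
with $m\le1$ and $(2-m)\tau\le H$. By (1), $n^{-1}\le\delta^2h^{p+2\nu}\lambda^{2-m}$. The right side of (5) is then $O(\delta\lambda n^{C\varepsilon})$.

Under $(\mathcal E_1)$, take $\psi=\psi_{\Lambda_1}$, $\tau=1/r$ and $m=\min q$. The assumption implies $f(w+z)\asymp f(w)$ for bounded $z$, so $f$ is bounded. Thus (10) gives $f*S_P(t,\cdot)\lesssim\lambda^mn^{C\varepsilon}$. Lemma 2 now gives (13), and (12) follows from (2).

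Under $(\mathcal E_2)$, consider first $K=K_{\Lambda,\sigma}$. Take the sign $v=\pm v_\sigma$ and the numbers $j,m,\tau$ from Step 1, and use $\psi=\psi_{\Lambda,\sigma,v,j}$. By Lemma 1, $\psi$ is negligible at distance more than $\varrho_0$ from $u,3u,\dots,(2j-1)u$. Since $f*S_P(t,\cdot)(w)\le\sup_{w+\Omega}S_P(t,\cdot)$, the bounds (9), (10) and Lemma 1 give (13). For either law, the last term of (4) contributes to (2) at most a multiple of
$$\Lambda^{(p-1)/2}\lambda\,\delta^bn^{C\varepsilon}\lesssim\delta\lambda n^{C\varepsilon}.$$
Here we used the $L^1$ bound and the localization in Lemma 1, together with (9), (10) and the definition of $b$. This proves (12) for $K_{\Lambda,\sigma}$.

For $K=K_{\Lambda_0}$, use $\psi_{\Lambda_0}$ and $\tau=1/r$. The right side of (5) is $O(n^{-1/2+C\varepsilon})$. Since $s\le(2p+1)r$ and $H\ge1/r$, we have $1/\kappa\ge2+2/r$. Hence $n^{-1/2}\le\delta\lambda$, and (12) holds again.

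*Step 3: combining different thresholds.* The thresholds in (12) depend on $K$, so we linearize before summing. Put $a_0=\ell_Q-\ell_P$ and $a_1=\alpha_Q-\alpha_P$ on $V$, both extended by zero. Set
$$\varrho=n^{-\varepsilon/2},\qquad c=\varepsilon(s\wedge1)/7,\qquad E_k=\sup_{|z|\le k\varrho}(|a_0(z)|+|a_1(z)|).$$
Fix an even integer $N\ge2/c$. Write $\delta'=\delta n^{C\varepsilon}$, which is at most $n^{-3c}$ for small $\varepsilon$. Each $K$ in (11) has bounded $L^1$ norm and negligible mass outside $\{|z|\le\varrho\}$.

For the thresholds of Step 2 and $|z|\le N\varrho$, Assumption $(\mathcal R)$, $\tau\ge1/r$ and Hölder continuity give
$$S_P(t,z)=e^{\ell_P(z)-t\alpha_P(z)}(1+O(\delta')),\qquad e^{\ell_P(z)-t\alpha_P(z)}=\lambda_P(1+O(n^{-3c})), \tag{14}$$
where $\lambda_P:=e^{\ell_P(0)-t\alpha_P(0)}\gtrsim\lambda n^{-C\varepsilon}$. The same holds for $Q$.

Apply (12) at $x=0$ to $K_{\Lambda_0}$, which has integral one. It gives $\lambda_Q/\lambda_P=1+O(n^{-3c})$ at two consecutive values of $t=O(L)$. Hence $E_N\lesssim Ln^{-3c}$. We can therefore expand the exponential in (14). For $k\le N$ and $|z|\le k\varrho$,
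$$(S_Q-S_P)(t,z)=\lambda_P\left\{a_0(z)-ta_1(z)+O(n^{-2c}E_k+\delta')\right\}.$$
Insert this in (12), at $t_K$ and at $t_K+1$. For grid points with $|x|\le(k-1)\varrho$ we obtain
$$|K*a_0(x)|+|K*a_1(x)|\lesssim L(n^{-2c}E_k+\delta').$$

These bounds no longer involve a threshold, and can be summed in (11). The kernel $K_1$ decreases rapidly and all its moments of positive order vanish. Therefore $|K_{\Lambda_1}*a_i(x)-a_i(x)|\lesssim\Lambda_1^{-s}\lesssim\delta$ for $i=0,1$. Passing from grid points to arbitrary points costs $O(1/n)$. Thus
$$E_{k-2}\lesssim n^{-c}E_k+L^2\delta',\qquad2\le k\le N.$$
After $N/2$ iterations, $E_0\lesssim L^2\delta'$. This is (8). ∎

### 4.5 Proof of Theorems 1 and 2, part (b)

We may assume $\eta\le\kappa$. Now put $\delta=n^{-\kappa-\eta/2}$ and $h=\delta^{1/s}$. We construct two laws in $\mathcal P_\vartheta$ whose indices at zero differ by an amount of order $\delta/L^2$. The squared Hellinger distance between the corresponding laws of $(W,Y)$ will be
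$$O\big(\delta^{1/\kappa}n^{C\varepsilon}+n^{-2}\big). \tag{15}$$
For small $\varepsilon$ this is $o(1/n)$. The total variation distance between the two sample distributions then tends to zero, and Le Cam's two-point inequality gives (b).

*Step 1: the local perturbation.* Let $\mathcal X$ be the closed $\vartheta'$-neighborhood of $\mathcal X_0$, where $0<\vartheta'\le\vartheta$ is small enough to preserve regularity. Put $g_0=1/\mathrm{vol}(\mathcal X)$. Under $(\mathcal E_1)$ let $v$ be any unit vector. Under $(\mathcal E_2)$ let $v$ be the normal at a point $u\in\partial\Omega$ with $\min\{H(u),H(-u)\}\ge H-\varepsilon$. Define
$$h'=h^{1-\varepsilon},\qquad\beta(x)=\delta L^{-2}\chi(x/h')\cos(v\cdot x/h),\qquad t_0=\frac{\ln(1/\delta)}{r\alpha_*},\qquad t_1=2ML,$$
and
$$S_\pm(t,x)=g_0\mathbf 1_{\mathcal X}(x)\exp\{-t\alpha_0(x)\mp\beta(x)(t-t_0)_+\},\qquad t\ge0.$$

These define laws $P_\pm$ with $\alpha_\pm=\alpha_0\pm\beta$ and $\ell_\pm=\ln g_0\pm t_0\beta$. We have $\|\beta\|_{C^s}\lesssim L^{-2}$, and $S_\pm e^{t\alpha_\pm}=g_0(1+o(1))$ uniformly on $\mathcal X$. The remainder in $(\mathcal R)$ vanishes unless $t<t_0$ and $\beta(x)\ne0$. In that case it is $o(\delta)$, whereas $e^{-rt\alpha_\pm(x)}\ge\delta(1+o(1))$. Hence $P_\pm\in\mathcal P_\vartheta$ for large $n$. Their indices have the required separation, and both give probability $O(n^{-2})$ to $\{\ln Y>t_1\}$.

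Let $d_\pm=-\partial_tS_\pm$ be the densities of $(\ln Y,X)$. They agree for $t<t_0$. For $t_0<t\le t_1$, write
$$\lambda=e^{-t\alpha_*}=\delta^\tau,\qquad\text{so that}\quad1/r\le\tau\le\tau_1:=2M^2/\kappa.$$
In this range $d_\pm\asymp e^{-t\alpha_0}$ on $\mathcal X$, and
$$\Delta_t:=(d_+-d_-)(t,\cdot)=2g_0e^{-t\alpha_0}\big\{\beta\cosh(\beta(t-t_0))-\alpha_0\sinh(\beta(t-t_0))\big\}.$$
This function is supported in $\{|x|\le2h'\}$ and is $O(\delta\lambda)$.

It is also odd in $\beta$, so its power series contains only odd harmonics of $v\cdot x/h$. Choose $N$ with $\delta^N\le n^{-3}$. Since $\alpha_0$ is smooth and $th'\to0$,
$$\Delta_t(x)=\delta\lambda\sum_{k\text{ odd},\,|k|\le N}e^{\mathrm ikv\cdot x/h}c_{k,t}(x/h')+O(\lambda n^{-3})\mathbf 1\{|x|\le2h'\},$$
where the $c_{k,t}$ are supported in $\{|x|\le2\}$ and bounded in $C^\infty$, uniformly in $n$ and $t$.

For a small fixed $\theta$, choose $\mu$ as in Lemma 1, equal to one near the points $kv$, $1\le|k|\le N$. Put $\overline\Delta_t=\mu(h\,\cdot)[\Delta_t]$. The Fourier transform of the $k$th term decreases rapidly, on the scale $1/h'$, away from $kv/h$. As $h'/h=h^{-\varepsilon}$,
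$$\|\Delta_t-\overline\Delta_t\|_1+\|\Delta_t-\overline\Delta_t\|_2\lesssim\lambda n^{-3},\qquad\|\overline\Delta_t\|_2^2\lesssim\delta^2\lambda^2h^{p(1-\varepsilon)}. \tag{16}$$

*Step 2: conclusion under $(\mathcal E_1)$.* For $\varphi$ supported in the unit ball,
$$\int\frac{(f*\varphi)^2}{f}\lesssim\|\varphi\|_{(-\nu)}^2:=\int|\widehat\varphi(\xi)|^2(1+|\xi|)^{-2\nu}d\xi. \tag{17}$$
To see this, write $f=f_1+f_2$, where $f_1=\chi(\cdot/R)f$ and $R$ is large. Then $|\widehat f_1|\lesssim(1+|\xi|)^{-\nu}$, and $f$ is bounded below on the support of $f_1*\varphi$. Plancherel's identity handles this part. All derivatives of $f_2(w-\cdot)$ are $O(f(w))$ on a fixed ball. Sobolev duality therefore gives $|f_2*\varphi(w)|\lesssim f(w)\|\varphi\|_{(-\nu)}$, which proves (17).

Integrating near a minimizer of $q$ gives $f*d_-(t,\cdot)\gtrsim\lambda^{\min q+\varepsilon}f$. By (16) and (17),
$$\int\frac{(f*\Delta_t)^2}{f*d_-(t,\cdot)}\lesssim\delta^2h^{p+2\nu}\lambda^{2-\min q}n^{C\varepsilon}+n^{-6}\lesssim\delta^{1/\kappa}n^{C\varepsilon}+n^{-6}.$$
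Integration over $(t_0,t_1]$ proves (15).

*Step 3: moving the perturbation under $(\mathcal E_2)$.* We modify $P_+$ away from $V$, so that the observable difference appears only where the exceedances are most numerous. Put $C_1=\tau_1+p/s+1$, and take $\varepsilon$ with $C_1\varepsilon<1/2$. For $t\in(t_0,t_1]$, let $J_\pm$ be the first $j\ge1$ such that
$$\tau\,(q(\pm2ju)-1)>b-C_1\varepsilon.$$
These indices are bounded, because $q=\infty$ outside $\mathcal X_0$. Since $b\ge1$ and $\tau\ge1/r$, we have $\tau\ge(1-C_1\varepsilon)\tau(\pm u,J_\pm)$. With $m_\pm=m(\pm u,J_\pm)$, it follows that
$$\tau(2-m_\pm)\ge(1-C_1\varepsilon)H(\pm u)\ge H-C\varepsilon. \tag{18}$$
Let $j_\pm\le J_\pm$ be the first index for which $\pm(2j_\pm-1)u+\Omega$ contains a point with $q=m_\pm$. These choices are piecewise constant in $t$.

Take $k\ne0$ with $-j_-<k<j_+$, and let $B_k$ be the ball of center $2ku$ and radius $3c_\Omega|k|\theta$. By the definition of $J_\pm$, $2ku\in\mathcal X_0$ and $\tau(q(2ku)-1)\le b-C_1\varepsilon$. Recall that $V\subset\Omega$. For small $\theta$ we thus have $B_k\subset\mathcal X\setminus V$, and on $B_k$
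$$d_+(t,\cdot)\gtrsim\lambda^{q(2ku)+\varepsilon}\ge\lambda\,\delta^{\,b-(C_1-\tau_1)\varepsilon}.$$
On the other hand, the supremum bound of Lemma 1 gives
$$\|\Theta_v^k[\overline\Delta_t]\|_\infty\lesssim h^{-(p+1)/2}\|\Delta_t\|_1\lesssim\lambda\,\delta^{\,b-p\varepsilon/s}.$$
Consequently the correction
$$\Xi_t:=\sum_{-j_-<k<j_+,\ k\ne0}\mathbf 1_{B_k}\,\Theta_v^k[\overline\Delta_t]$$
satisfies $|\Xi_t|\lesssim\delta^\varepsilon d_+(t,\cdot)$. Put $\Xi_t=0$ for $t\notin(t_0,t_1]$.

Each $\Theta_v^k[\overline\Delta_t]$ has integral zero and, by Lemma 1, negligible $L^1$ norm outside $B_k$. Hence $d_++\Xi$ is nonnegative and its total mass differs negligibly from one. Normalize it to obtain a law $\widetilde P_+$. The correction vanishes on $V$ and for $t>t_1$, and it is $o(d_+)$ elsewhere. Thus $\widetilde P_+\in\mathcal P_\vartheta$, with the same index function as $P_+$.

*Step 4: conclusion under $(\mathcal E_2)$.* By (3) the sum telescopes after convolution. Using (16),
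$$f*(\Delta_t+\Xi_t)=(D_v\Theta_v^{1-j_-})[\overline\Delta_t]-(D_v\Theta_v^{j_+})[\overline\Delta_t]+R_t,\qquad\|R_t\|_1\lesssim n^{-3}.$$
Each of the two main terms has squared $L^2$ norm $O(\delta^2\lambda^2h^{p+2\nu}n^{C\varepsilon})$. By Lemma 1, we may restrict them to balls $B'_-$ and $B'_+$, with centers $-(2j_--1)u$ and $(2j_+-1)u$ and radii of order $\theta$. This changes $R_t$ negligibly.

The body $\pm(2j_\pm-1)u+\Omega$ contains a point of $\mathcal X_0$ with $q=m_\pm$, and this point is interior to $\mathcal X$. The interior of the body therefore contains a fixed closed ball in $\mathcal X$ on which $\alpha_0/\alpha_*\le m_\pm+\varepsilon$. Only finitely many bodies occur. So, for small $\theta$, $f(w-z)$ is bounded below for $z$ in that ball and $w\in B'_\pm$. Hence
$$f*d_-(t,\cdot)\gtrsim\lambda^{m_\pm+\varepsilon}\quad\text{on }B'_\pm.$$

If $A_1,A_2\ge0$ and $A_1-A_2=y+z$, then $(\sqrt{A_1}-\sqrt{A_2})^2\le4y^2/A_2+2|z|$, with $0/0=0$. Apply this with $y$ the sum of the restricted main terms. The squared Hellinger distance between the laws of $(W,Y)$ under $\widetilde P_+$ and $P_-$ is then at most a multiple of
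$$n^{-2}+\delta^2h^{p+2\nu}n^{C\varepsilon}\int_{t_0}^{t_1}\left(\delta^{\tau(2-m_+)}+\delta^{\tau(2-m_-)}\right)dt.$$
By (18) and (6), this is of the order (15). ∎
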